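\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Stay-With-The-Winner: Client-Side Server Selection up to the Load Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user of a content delivery network often has to choose a server knowing only its own cache hits and misses. For $n$ users, $n$ LRU caches of large enough constant size $\kappa$, and $\sigma\ge2$ random candidate servers per user, Liu, Sitaraman and Towsley gave an algorithm that brings every user to a 100\% hit rate in time $O(\log^{\kappa+1}n\,\log\log n)$. We analyze a memoryless rule: stay after a hit, and after a miss switch servers with a sufficiently small constant probability. For fixed $\sigma,\kappa$ with $\kappa(\sigma-1)\ge2$, we prove that it converges in time $O(\log n)$ with high probability, from any initial state, at every fixed load below the hypergraph orientability threshold. We assume that each object has popularity at most $n^{-\Omega(1)}$, as in a Zipf law on $n$ objects with exponent below~$1$. For these Zipf laws, no algorithm supports a load above the threshold or converges from empty caches in time $o(\log n)$.
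\end{abstract}

\section{Introduction}
A content delivery network (CDN) serves a request quickly when the object is already in the cache of the server that receives it. Caches are finite, so users who choose the same server can evict one another's content. In \emph{client-side server selection} the users have to resolve this contention themselves. Each knows a few candidate servers and observes only the outcomes of its own requests.

Liu, Sitaraman and Towsley \cite{LST} introduced a model of this problem and analyzed the algorithm \textsl{GoWithTheWinner}. A user sends each request to all $\sigma$ of its candidates, and commits to the first one that returns a long run of hits. Their main theorem concerns $n$ users and $n$ caches of size $\kappa$. It states that, with high probability, every user has a 100\% hit rate after time
\begin{equation}\label{eq:old}
O\Big(\frac{\kappa}{\log(\kappa+1)}(\log n)^{\kappa+1}\log\log n\Big).
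\end{equation}
The proof takes $\kappa$ to be at least a suitably large constant.

\subsection{The Stay-With-The-Winner paradigm}
Irrevocable commitment has two costs. The first is time, since a user must wait until a mistake is very unlikely. The second is capacity. If objects are distinct and users commit only to servers that can hold everything requested from them, then the users are peeling a random hypergraph. Peeling can stall when much of the cache space is still unused. For $\sigma=\kappa=4$ it stalls at about $56\%$ of the total capacity, although a perfect assignment exists beyond $99.9\%$ \cite{Walzer,Lelarge}.

We therefore let users change their minds. A user works with one server at a time, stays there while it gets hits, and occasionally leaves after a miss. An arriving user can now displace an established one. The difficulty is to show that linearly many interacting chains of displacements all end quickly, when a single miss does not even prove that a server is overloaded.

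\subsection{Our contributions}
Throughout, $\sigma$ and $\kappa$ are constants with $\kappa(\sigma-1)\ge2$, and every object has popularity at most $n^{-\Omega(1)}$.

\emph{(1)} With $cn$ users, for any constant $c$ below the orientability threshold $c^*(\sigma,\kappa)$, algorithm \textsl{StayWithTheWinner} with a small enough constant switching probability converges in time $O(\log n)$ with high probability (Theorem~\ref{thm:main}). It does so from any initial state, with $O(n)$ expected misses in total. In the case $c=1$ of \cite{LST}, this replaces \eqref{eq:old} by $O(\log n)$ for every fixed $\kappa\ge2$.

\emph{(2)} For Zipf popularity on $n$ objects with exponent $\alpha<1$, both the order of the time bound and the threshold are optimal among all algorithms (Theorem~\ref{thm:lower}).

The popularity assumption includes the range $0.65\le\alpha\le0.85$ quoted in \cite{LST} for web content. It excludes $\alpha\ge1$, which the theorem of \cite{LST} allows. Section~\ref{sec:skew} covers that case under a small extension of the model.

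\section{Hit Rate Maximization for Web Content}
\subsection{Problem Formulation}
We use the model of \cite{LST}. There is a set $S$ of $n$ servers, each with an LRU cache for $\kappa$ objects, and there are $\lfloor cn\rfloor$ users. User $u$ has a uniformly random list $S_u\subseteq S$ of $\sigma$ candidates and a random object $a_u$, which it requests at the times of a Poisson process of rate $\lambda$. All these choices are independent. The objects have a common distribution in which
\begin{equation}\label{eq:pop}
\text{every object has probability at most } n^{-\beta},
\end{equation}
for a constant $\beta\in(0,1]$. The Zipf law $p_k\propto k^{-\alpha}$ on $n$ objects, with $0\le\alpha<1$, satisfies \eqref{eq:pop} with $\beta=1-\alpha$. ``With high probability'' means with probability $1-n^{-\Omega(1)}$.

We need the following result of Lelarge \cite[Theorem 1]{Lelarge}, which unifies earlier work including \cite{CSW,FR,FKP}. If $\kappa(\sigma-1)\ge2$, there is a constant $c^*=c^*(\sigma,\kappa)\le\kappa$ with this property. Take a uniformly random $\sigma$-uniform hypergraph with $n$ vertices and $\lfloor cn\rfloor$ edges. The probability that each edge can be assigned to one of its vertices, with at most $\kappa$ edges per vertex, tends to $1$ if $c<c^*$ and to $0$ if $c>c^*$.

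Our lists may repeat, but only $O(1)$ do so in expectation. Hence, with probability $1-o(1)$, all but $o(n)$ users can be so assigned if $c<c^*$, and not all users can if $c>c^*$. For $\kappa\ge2$ we have $c^*\ge c^*(2,2)\approx1.79$.

\subsection{The \textsl{StayWithTheWinner} Algorithm}
The algorithm has one parameter $q\in(0,1/2]$. User $u$ starts on an arbitrary server $s\in S_u$ and handles each request as follows.
\begin{enumerate}
\item Send the request to $s$ only.
\item If it is a hit, keep $s$.
\item If it is a miss, then with probability $q$ \emph{move}: replace $s$ by a uniformly random element of $S_u\setminus\{s\}$.
\end{enumerate}
The user needs no history, no clock and no knowledge of $n$.

Call a user \emph{cached} if its object is in the cache of its current server. The system is \emph{settled} if all users are cached. Let $T$ be the first time this happens. After $T$ there are no misses, evictions or moves, so the minmax hit rate $H(t)$ of \cite{LST} is $100\%$ for all $t\ge T$.

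\subsection{Analysis of Algorithm \textsl{StayWithTheWinner}}
The proof uses a decay rate $\delta$. All other constants, including a generic $C$ that may change between occurrences, are independent of $\delta$, $q$ and $n$. We take $\delta$ small in terms of these constants, then $q$ small, and then $n$ large. Numbered constants satisfy $0<c_i\le1\le C_i$. Put $\omega=\sqrt q$. In the analysis of the algorithm, time is measured in units of $1/(q\lambda)$. Thus each user makes requests at rate $1/q$, and each uncached user moves at rate~$1$.

\emph{Definitions.} Let $G$ be the bipartite graph joining users to their candidates. We give its edges length $1/2$, so that a move has length $1$. Let $N_j(A)$ be the set of vertices within distance $j$ of $A$. A \emph{clash} at $s$ is a pair of users who list $s$ and have the same object. Let $S_0$ be the set of servers with a clash.

A server is \emph{free} if it has fewer than $\kappa$ users. As in \cite{LST}, it is \emph{overbooked} if its users have more than $\kappa$ distinct objects. Draw an arc $s\to s'$ when some user now on $s$ also lists $s'$. Let $B^R$ be the set of servers with no directed path of at most $R$ arcs to a free server, and write $B^R(t)$ for this set at time $t$.

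\begin{lemma}\label{lem:graph}
Let $c<c^*$. There are constants $C_0,D,K,c_0$, and for each fixed $\gamma>0$ a constant $R$, such that with high probability:
\begin{itemize}
\item[(G1)] $|B^R|\le\gamma n$ for every assignment of users to candidates.
\item[(G2)] Any $z\le n/C_0$ vertices of $G$ span at most $(1+C_0/\log(n/z))z$ edges.
\item[(G3)] $|N_j(A)|\le D^j|A|\log(en/|A|)$ for all $j\ge1$ and all nonempty $A\subseteq S$.
\item[(G4)] There are at most $n^{1-\beta/2}$ clashes. Each ball of radius $c_0\log n$ around a server contains at most one cycle, and its servers have at most $K$ clashes in total.
\end{itemize}
Properties (G2)--(G4) hold for every constant $c$.
\end{lemma}

The proof is in the appendix. From now on the lists and objects are fixed and have these properties. We use (G1) for two values of $\gamma$.

Put $L=\kappa+K+1$. By (G4), every server has fewer than $L$ cached users, and a server that is not overbooked has fewer than $L$ users. Suppose an overbooked server has $\ell=\kappa+x$ users, of whom $y$ are uncached. Then $x,y\ge1$, and so
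\begin{equation}\label{eq:xy}
\ell\le Ly,\qquad 1/L\le y/x\le L.
\end{equation}

\emph{Particles.} A server with $\ell$ users holds $\max(\ell-\kappa,0)$ \emph{tokens}. A moving user takes a uniformly random token from its server, or a new token if there is none. The token is \emph{absorbed} if the destination was free, and is left there otherwise. A token is \emph{awake} if its server is overbooked, and \emph{asleep} otherwise. Tokens sleep only on $S_0$, at most $K$ to a server. A \emph{wake-up} occurs when an arrival makes a sleeping token awake.

A user is \emph{stale} if its server is not overbooked and it has made no request since the last arrival or departure there (or since time $0$, if there was none). Any other user of such a server is cached, because at most $\kappa-1$ other objects have been requested there since its last request.

Tokens and stale users are \emph{particles}. Awake tokens have mass $1$ and stale users have mass $\omega$. These are the \emph{active} particles, and sleeping tokens have no mass. Let $\mu_t(A)$ be the mass on the servers of $A$ at time $t$, and let $\mu_t=\mu_t(S)$. The mass on a server is at most its number of users. If $\mu_t<\omega$, the system is settled.

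Every move has an active particle as its \emph{cause}. A move from an overbooked server is caused by the token taken. Any other move is \emph{spurious}, and is caused by the stale user who makes it. By \eqref{eq:xy}, each active particle causes moves at rate at most $L$. A move replaces its cause by \emph{offspring}: the token carried, unless it is absorbed, and the at most $2L$ users who are stale on the two servers afterwards. Older stale particles on these two servers are removed.

\emph{Potentials.} We follow a particle in the universal covering tree of its component of $G$, whose vertices are the non-backtracking walks from a root. Choose a lift of the particle's server $s$, and place its offspring by lifting the move. A \emph{target} is a server vertex $z$ of the tree, or a \emph{branch}, which consists of $z$ and all but one of the components left by deleting $z$.

Let $d$ be the distance from the particle to the target. If $d>0$, let $u^*$ be the first user on the path to the target. A move of $u^*$ from $s$ lowers $d$ by $1$ with probability $1/(\sigma-1)$, and otherwise preserves it. Any other move from $s$ raises $d$ by $1$.

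At a given moment $u^*$ may be the only uncached user of $s$, so distance alone is not a suitable potential. We add a term that depends on the cache. Let $g_1=1/(2L)$ if $\kappa\ge2$, and $g_1=0$ if $\kappa=1$. Set $g=0$ if $d=0$ or if $a_{u^*}$ is the most recently used object at $s$. Otherwise set $g=g_1$ if $a_{u^*}$ is in the cache of $s$, and $g=1$ if it is not. Since $\kappa(\sigma-1)\ge2$, we can fix $\theta$ and then $b$ with
\begin{equation}\label{eq:theta}
\frac{1-g_1}{\sigma-1}<\theta<1,\qquad
\frac{1/\theta-1}{\sigma-1}<b<\frac{1-\theta}{1-g_1}.
\end{equation}
The \emph{potential} of the particle is $w\theta^d$. Here $w=\omega$ for a stale user, $w=1+bq$ for a sleeping token, and $w=1+bqg/x$ for an awake token on a server with $x$ tokens. \emph{Drift} means expected rate of change. The drift of a particle is that of its potential, where a move that it causes replaces this by the total potential of the offspring.

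\begin{lemma}\label{lem:drift}
There are constants $c_1,C_1$ such that, in every state, the drift of an active particle is at most $C_1\omega$ times its potential. If the target is a single vertex, it is at most $-c_1$ times its potential. The drift of a stale user is at most $(C-1/\omega)\theta^d$. The potential of a token does not increase while it sleeps or when it wakes.
\end{lemma}
\begin{IEEEproof}
The last claim holds because $g/x\le1$. A stale user loses its potential $\omega\theta^d$ at rate $1/q=\omega^{-2}$, and produces offspring of potential at most $C\theta^d$ at rate at most $1$. This proves all claims about stale users.

Consider an awake token, and suppose that $d>0$ or the target is a vertex. Let $y^*=1$ if $u^*$ exists and is an uncached user on $s$, and $y^*=0$ otherwise. Put $y'=y-y^*$. Four kinds of events matter.

\emph{Requests at $s$ without a move.} These give $g$ a drift of at most $[(1-g_1)y'-(1-q)y^*]/q$. This is clear if $d=0$, so let $d>0$. If $a_{u^*}$ is not in the cache, then $g$ cannot rise, and a request by $u^*$ lowers it by $1$. If $a_{u^*}$ is most recent and $\kappa\ge2$, each request raises $g$ by at most $g_1$, and $g_1\ell\le y'/2\le(1-g_1)y'$ by \eqref{eq:xy}. In the remaining cases only a miss raises $g$, by at most $1-g_1$. The contribution of these events is therefore at most
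\[
\frac{b\theta^d}{x}\big[(1-g_1)y'-y^*\big]+Cq\theta^d.
\]

\emph{Moves that carry this token.} Each uncached user makes such a move at rate $1/x$. The contribution is at most
\[
\frac{\theta^d}{x}\Big[\frac{1/\theta-1}{\sigma-1}\,y^*-(1-\theta)y'\Big]+C\omega\theta^d.
\]

\emph{Other moves from $s$.} These have rate at most $Lx$ and need $x\ge2$. Afterwards either $w\le1+bq/(x-1)$, or the token is asleep, which needs $x\le L$. So $w$ rises by at most $Lbq/x$, and the contribution is at most $Cq\theta^d$.

\emph{Arrivals at $s$.} These raise $x$ and leave the cache unchanged, so they do not raise $w$.

By \eqref{eq:theta}, the total coefficients of $y^*\theta^d/x$ and $y'\theta^d/x$ are negative constants. Since $y/x\ge1/L$, the bound with $-c_1$ follows for small $q$. Finally, inside a branch the token has potential $1$ and its offspring have total potential at most $1+C\omega$.
\end{IEEEproof}

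The \emph{family} of an active particle consists of it and its descendants, where a token is dropped as soon as it is asleep. Each wake-up founds a new family. The position of a member in the tree, relative to the founder's starting point, is a non-backtracking walk $P$ in $G$, of length $|P|$.

\begin{lemma}\label{lem:family}
Start from any state. Let $\nu(P)$ be the expected mass of a given family at $P$ after time $r$, divided by the founder's mass. After enlarging $C_1$:
\begin{itemize}
\item[(a)] all walks together have measure at most $e^{C_1\omega r}$;
\item[(b)] each walk has measure at most $2e^{-c_1r}$;
\item[(c)] the walks beginning with a given walk of integer length $i\ge1$ have measure at most $2e^{C_1\omega r}\theta^i$;
\item[(d)] the walks longer than $C_1r$ have measure at most $e^{-r}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
An awake token adds mass at rate at most $2L^2\omega$, and a stale user contributes negative drift. This gives (a). For an active particle, $w$ lies between its mass and twice its mass. So (b) and (c) follow from Lemma~\ref{lem:drift}, with a vertex and a branch as targets. Finally, the sum of mass times $e^{|P|}$ over the family has drift at most $C$ times itself, and Markov's inequality gives (d).
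\end{IEEEproof}

These bounds hold whatever the other particles do. They lead to our main result, stated in the original time units.

\begin{theorem}\label{thm:main}
Fix $\sigma,\kappa$ with $\kappa(\sigma-1)\ge2$, fix $0<c<c^*(\sigma,\kappa)$, and assume \eqref{eq:pop}. There are $q_0,\delta>0$, depending only on $\sigma,\kappa,c,\beta$, such that the following holds for each fixed $q\in(0,q_0]$. With high probability over the lists and objects, for every initial assignment, all initial cache contents and all $t\ge0$,
\[
\PP(T>t)\le 4\kappa q^{-1/2}\,n\,e^{-\delta q\lambda t/4},
\]
and the expected total number of misses is $O(n)$. In particular, with high probability every user has a $100\%$ hit rate from time $O(\lambda^{-1}\log n)$ onwards.
\end{theorem}

The proof is in the appendix. By (G1), almost every server has a short path to a free one, and a token on such a path has a constant chance of being absorbed. The main task is to show that tokens do not gather on the few remaining servers, a set which they themselves keep changing. We split that set according to when it was changed, and apply Lemma~\ref{lem:family} to each part on the corresponding time scale.

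Neither the time nor the load can be improved.

\begin{theorem}\label{thm:lower}
Fix $\sigma,\kappa$ as above and $c>0$. Let the objects follow the Zipf law on $n$ objects with fixed $0\le\alpha<1$.
\begin{enumerate}
\item Suppose that caches start empty and load objects only on request. For any selection algorithm and fixed $\epsilon\in(0,1)$, with high probability some user's object is in no cache until time $(1-\epsilon)\lambda^{-1}\log n$.
\item If $c>c^*$, then with probability $1-o(1)$, however the caches are filled, $\Omega(n)$ users find their object at none of their candidates.
\end{enumerate}
\end{theorem}

\subsection{The case of very popular objects}\label{sec:skew}
Assumption \eqref{eq:pop} is used only to limit clashes. Suppose that a user may request its object under a private name, for instance by adding a suffix to the cache key. Then there are no clashes, and Theorem~\ref{thm:main} holds for arbitrary demand, including every Zipf exponent. Private names are not part of the model of \cite{LST}, and without them we make no claim for $\alpha\ge1$.

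\section{Related work}
The model and the bound \eqref{eq:old} are from \cite{LST}, and we know of no later improvement in that model. Jiang, Mitzenmacher and Thaler \cite{JMT} show that synchronous peeling takes $\Theta(\log\log n)$ rounds below the peeling threshold. That process needs exact loads and does not reach $c^*$.

Staying after a success and switching after a failure is an old idea \cite{Robbins}, also used in decentralized constraint satisfaction \cite{DBL}. Treating excess load as walking tokens appears in threshold load balancing \cite{HS}.

Technically, the closest work concerns random walk insertion in cuckoo hashing \cite{FPSS}. For $\kappa=1$ and $c<c^*$, Fountoulakis, Panagiotou and Steger \cite{FPS} proved a polylogarithmic bound for one insertion, and Bell and Frieze \cite{BF} proved a constant bound in expectation. Walzer \cite{Walzer} bounded the total work of concurrent insertions for $\kappa=1$ below the peeling threshold. These results assume exact evictions. Theorem~\ref{thm:main} bounds the time until the last of linearly many concurrent chains ends, under LRU feedback.

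We borrow from this literature. Property (G1) follows the argument of \cite{FPS}. Neighborhood bounds like (G3), and the use of a chain of ever smaller exceptional sets, appear in \cite{BF}. Doron et al.\ \cite{DMOZ} showed that adversarially steered walks spread out on lossless expanders. Lemma~\ref{lem:shrink} is in the same spirit, with a different proof.

\section{Conclusion}
For fixed $\sigma,\kappa$ with $\kappa(\sigma-1)\ge2$ and Zipf exponent below $1$, hit and miss feedback suffices to reach a perfect assignment in optimal $\Theta(\log n)$ time at every fixed load below $c^*$. The result is asymptotic: the proof needs a very small $q$, depending on $c^*-c$, and gives no practical constants. We leave open the dependence on $c^*-c$, growing cache sizes, and exponents $\alpha\ge1$ without private names.

\appendix

\subsection{Detailed Proof of Theorem~\ref{thm:main}}
Fix an initial state, and put
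\[
f(t)=2\kappa ne^{-\delta t},\qquad \hat f(t)=100\kappa ne^{-\delta t/2}.
\]
Let $\zeta$ be the first time at which $\mu_t\ge\hat f(t)$. At time $\zeta$ we delete all particles and stop the process. Then $\mu_t\le\hat f(t)$ always. Deletion only lowers masses and potentials, so the bounds of Lemmas~\ref{lem:drift} and~\ref{lem:family} remain valid.

Steps (1)--(6) prove that the stopped process satisfies $\E\mu_t\le f(t)$ for all $t$. Step (7) removes the stopping. In steps (1)--(5) we assume
\begin{equation}\label{eq:hyp}
\E\mu_t\le2f(t)\quad\text{for all }t\le t_0,
\end{equation}
and all times considered are at most $t_0$.

\medskip\noindent{\bf (1) Spurious moves and wake-ups are rare.}

\begin{lemma}\label{lem:rare}
At a time $t\ge1$, the expected number of stale users and the expected rate of spurious moves are at most $Cqf(t)$, and the expected rate of all moves is at most $Cf(t)$. At any time $t\ge0$, the expected rate of wake-ups is at most $n^{-c_2}f(t)$, for a constant $c_2$.
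\end{lemma}
\begin{IEEEproof}
The number $Z_t$ of stale users has drift at most $-Z_t/q+2L(L\mu_t+Z_t)$. Hence $\E Z_t\le\kappa ne^{-t/(2q)}+Cqf(t)$, which gives the claims for $t\ge1$.

For wake-ups, choose an integer $h=\Theta(\log n)$ with $4Kh\le c_0\log n$ and $|N_{h+1}(S_0)|\le n^{1-\beta/3}$. This is possible by (G3) and (G4). Join two servers of $S_0$ if their distance is at most $3h$, and call the components \emph{clusters}. By (G4), a cluster has at most $K$ servers.

Fix a cluster $Q$. For each particle, add its potentials with respect to all lifts of servers of $Q$ within distance $h$ of it. The sum does not depend on the particle's lift. A graph with at most one cycle has at most two non-backtracking walks with given ends and given length. So there are at most $2K$ such targets at each distance, and the sum is at most $C$. Let $\Phi$ be the total over all particles, and $\Phi'$ the total over active ones. Sleeping tokens within distance $h$ of $Q$ lie on $Q$, so $0\le\Phi-\Phi'\le C'$ for a constant $C'$.

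Let $J$ be the current rate of moves that start within distance $h+1$ of $Q$. A target that is in range of an offspring, but not of its cause, is at distance exactly $h$ from the offspring. Thus Lemma~\ref{lem:drift} bounds the drift of $\Phi$ by
\begin{equation}\label{eq:phi}
-c_1\Phi'+C\theta^hJ.
\end{equation}
The drift of $\Phi'$ has an additional term from wake-ups on $Q$. Suppose no awake token is within distance $1$ of $Q$. Then these wake-ups come from stale users within distance $1$. Each such user adds at most $C$ at rate at most $1$, which is outweighed by its own drift of at most $(C-1/\omega)\theta$. In this case \eqref{eq:phi} also bounds the drift of $\Phi'$.

Put $\Lambda=1+C'/\theta$ and $\Psi_Q=\min(\Phi,\Lambda\Phi')$. If an awake token is within distance $1$ of $Q$, then $\Phi'\ge\theta$, so $\Psi_Q=\Phi$. The drift of a minimum is at most the drift of a term attaining it. In every state, therefore, $\Psi_Q$ has drift at most $-(c_1/\Lambda)\Psi_Q+C\theta^hJ$.

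Let $\Psi=\sum_Q\Psi_Q$. Initially $\Psi\le Cn^{1-\beta/3}$. Each move counts in $J$ for at most one cluster, and the total rate of moves is at most $L\mu_t/\omega$. For $\delta\le c_1/(2\Lambda)$, integrating and using \eqref{eq:hyp} gives
\[
\E\Psi_t\le C\omega^{-1}(n^{-\beta/3}+\theta^h)f(t).
\]
Wake-ups on $Q$ occur at rate at most $C\Phi'/\omega\le C\Psi_Q/\omega$. Since $\theta^h=n^{-\Omega(1)}$, the lemma follows for large $n$.
\end{IEEEproof}

\medskip\noindent{\bf (2) Few servers can feed a small set.}
For $r\ge1$ put $i=\lceil\xi r\rceil$ and $\Delta_r=(2D)^i$. The constant $\xi\in(0,1)$ is chosen so that $\Delta_r$ and $\theta^{-i}$ are at most $e^{c_1r/10}$ for large $r$. Call a server $v$ an \emph{$r$-hub} if $|N_i(v)|>\Delta_r$. Let $\HH_r$ be the set of servers within distance $r^2$ of an $r$-hub.

Take a maximal set $A$ of $r$-hubs at pairwise distances above $2i$. Their balls of radius $i$ are disjoint, so (G3) gives $|A|\le en\exp(-2^i)$. Since $\HH_r\subseteq N_{r^2+2i}(A)$, a second use of (G3) gives
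\begin{equation}\label{eq:hub}
|\HH_r|\le ne^{-r^2}\qquad(r\ge r_0).
\end{equation}
Here $r_0$ is a constant, which we enlarge in steps (2) and (3).

\begin{lemma}\label{lem:shrink}
There are constants $C_2\ge4$ and $c_3$ with the following property. For $r\ge r_0$ and $A\subseteq S$ with $|A|\le ne^{-C_2r}$, there is a set $\Gamma_r(A)$, depending only on $G,A,r$, with $|\Gamma_r(A)|\le e^{-c_1r/2}|A|$. If such a set $A$ is determined by the history up to time $t-r\ge0$, then
\[
\E\mu_t(A)\le e^{C_1\omega r}\,\E\mu_{t-r}(\Gamma_r(A)\cup\HH_r)+e^{-c_3r}f(t).
\]
\end{lemma}
\begin{IEEEproof}
Put $\varepsilon=\theta^{i/2}$. Let $\Gamma=\Gamma_r(A)$ consist of the servers $v\notin\HH_r$ for which the non-backtracking walks from $v$ to $A$ of length at most $C_1r$ carry a measure $\nu_v$ such that:
\begin{itemize}
\item the total measure is $\varepsilon$;
\item each walk has measure at most $2e^{-c_1r}$;
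\item the walks beginning with any given walk of length $i$ have measure at most $\varepsilon/4$.
\end{itemize}

\emph{The size of $\Gamma$.} All these walks lie in $V=N_{C_1r}(A)$. If $C_2$ is large, (G3) gives $|V|\le ne^{-C_2r/2}$, and then (G2) shows that any $z$ vertices of $V$ span at most $(1+\eta)z$ edges, where $\eta=1/(4C_1r)$.

By the fractional form of Hall's theorem, each edge of $G[V]$ can distribute weight $1/(1+\eta)$ between its ends so that no vertex receives more than $1$. A fractional bipartite matching is a convex combination of matchings. Hence there is a random way of giving some edges an \emph{owner} among their ends, such that each vertex owns at most one edge and each edge is unowned with probability at most $\eta$. A walk has at most $2C_1r$ edges, so with probability at least $1/2$ all of them are owned. Fix an outcome in which the fully owned walks have measure at least $\varepsilon|\Gamma|/2$ under $\sum_{v\in\Gamma}\nu_v$.

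A step along an owned edge goes \emph{up} if it leaves the owner, and \emph{down} otherwise. In a non-backtracking walk an up step cannot follow a down step. So a fully owned walk goes up to an apex and then down. From each vertex there is at most one upward walk of each length. Thus the walks whose upward part has length at least $i$ have total measure at most $\varepsilon|\Gamma|/4$.

We count the other fully owned walks. The last vertex and the number of down steps determine the downward part and the apex. Fix a server $v'$ within distance $1/2$ of the apex. The first vertex lies in $N_i(v')\setminus\HH_r$, which has at most $\Delta_r$ elements, since it contains no server of $\Gamma$ if $v'$ is an $r$-hub. The first vertex and the number of up steps determine the rest. Therefore
\[
\varepsilon|\Gamma|/4\le|A|\,(2C_1r+1)\cdot\Delta_r\cdot2i\cdot2e^{-c_1r}.
\]
This gives $|\Gamma|\le e^{-c_1r/2}|A|$ for $r\ge r_0$.

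\emph{The mass on $A$.} We may assume $r\le\log n$, since otherwise $A$ is empty. Condition on the history up to time $t-r$, and consider the families of the particles active then. Those starting in $\Gamma\cup\HH_r$ give the first term, by Lemma~\ref{lem:family}(a).

For a family starting at any other server $v$, the walks to $A$ of length at most $C_1r$ have measure less than $\varepsilon$. Otherwise we could scale their measure down to $\varepsilon$, and Lemma~\ref{lem:family}(b),(c) would put $v$ in $\Gamma$, because $2e^{C_1\omega r}\theta^i\le\varepsilon/4$. By Lemma~\ref{lem:family}(d) and \eqref{eq:hyp}, these families contribute at most $2(\varepsilon+e^{-r})e^{\delta r}f(t)$.

Families founded by later wake-ups contribute at most $re^{(C_1\omega+\delta)r}n^{-c_2}f(t)$, by Lemma~\ref{lem:rare}. As $n^{-c_2}\le e^{-c_2r}$, the last two contributions sum to at most $e^{-c_3r}f(t)$ for a suitable $c_3$.
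\end{IEEEproof}

\medskip\noindent{\bf (3) Particles avoid small sets fixed long before.}

\begin{lemma}\label{lem:static}
There is a constant $C_3$ such that the following holds. Let $r_0\le r\le\delta t$. If $A\subseteq S$ is determined at time $t-C_3\delta t$ and $|A|\le ne^{-C_2r}$, then $\E\mu_t(A)\le e^{-c_3r/4}f(t)$.
\end{lemma}
\begin{IEEEproof}
Put $\epsilon=c_1/(4C_2)$, $C_3=2/\epsilon$ and $\rho_j=(1+\epsilon)^jr$. Define $A_0=A$ and $A_{j+1}=\Gamma_{\rho_j}(A_j)\cup\HH_{\rho_j}$. By Lemma~\ref{lem:shrink}, \eqref{eq:hub} and induction, $|A_j|\le ne^{-C_2\rho_j}$.

Let $J$ be the first index with $\rho_J\ge\delta t$. By (G3), the mass on $A_J$ never exceeds
\[
|N_1(A_J)|\le ne^{-3\rho_J}\le e^{-2\rho_J}f(t).
\]
For $j\le J$ we have $\rho_0+\dots+\rho_{j-1}\le\rho_j/\epsilon\le C_3\delta t$. So we may apply Lemma~\ref{lem:shrink} $J$ times, going back by $\rho_0,\rho_1,\dots$ in turn. This yields
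\[
\frac{\E\mu_t(A)}{f(t)}\le\sum_{j=0}^{J}e^{(C_1\omega+\delta)\rho_j/\epsilon-c_3\rho_j}\le\sum_{j\ge0}e^{-c_3\rho_j/2},
\]
which is at most $e^{-c_3r/4}$ if $r_0$ is large.
\end{IEEEproof}

\medskip\noindent{\bf (4) Most mass is near a free server.}
Put $C_4=8C_2C_3$. Given a time $t$ and a pair $(R,r)$, call a server \emph{good} if it lies outside
\[
B^R(t-C_4r)\cup\HH_r\cup N_R(S_0).
\]

\begin{lemma}\label{lem:good}
There are two pairs of constants $(R,r)$, each with $1\le R\le\xi r$, such that for every $t\ge1/(2\delta)$ one of them has this property: the expected mass at time $t$ on servers that are not good is at most $f(t)/10$.
\end{lemma}
\begin{IEEEproof}
Choose $r_1\ge\max(r_0,C_2)$ with $e^{-c_3r_1/4}\le1/100$. Take $R$ from (G1) with $\gamma=e^{-C_2r_1}$, and let $r\ge\max(r_1,R/\xi)$ be a large constant. This is the first pair. We use it when $\delta t\ge8C_2r$.

Put $\rho_j=2^jr$, and let $J$ be the largest index with $\rho_J\le\delta t/(4C_2)$. Then $C_3\delta t\le C_4\rho_J\le2C_3\delta t\le t/2$. Let $W_j$ be the set of servers entered or left by a move during $(t-C_4\rho_{j+1},\,t-C_4\rho_j]$. A path to a free server persists until a move touches it, so
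\[
B^R(t-C_4r)\subseteq B^R(t-C_4\rho_J)\cup\bigcup_{j<J}N_R(W_j).
\]
Lemma~\ref{lem:static}, with parameter $r_1$, bounds the expected mass on each of $B^R(t-C_4\rho_J)$, $\HH_r$ and $N_R(S_0)$ by $f(t)/100$.

Fix $j<J$, and write $\rho=\rho_j$ and $\Delta=\Delta_\rho$. Since $\Delta\ge2^{\xi\rho}$, Lemma~\ref{lem:rare} gives
\[
\E|W_j|\le C\rho e^{2C_4\delta\rho}f(t)\le\Delta f(t).
\]
Let $A$ be the set of servers in $N_R(W_j)\setminus\HH_\rho$. Each is within distance $R$ of a member of $W_j$ that is not a $\rho$-hub. Hence $\E|A|\le\Delta^2f(t)$. Also, $A$ is determined at time $t-\rho$.

We always have $\mu_t\le\hat f(t)\le100\kappa ne^{-2C_2\rho}$. By Markov's inequality, the event $|A|>ne^{-C_2\rho}$ therefore contributes at most $100\kappa e^{-C_2\rho}\Delta^2f(t)$ to $\E\mu_t(A)$. Replace $A$ by the empty set on this event and apply Lemma~\ref{lem:shrink}. A server outside $\HH_\rho$ has mass at most $\Delta$, so the remaining contribution is at most
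\[
e^{C_1\omega\rho}\big[\Delta^3e^{-c_1\rho/2}f(t)+\E\mu_{t-\rho}(\HH_\rho)\big]+e^{-c_3\rho}f(t).
\]
By \eqref{eq:hub} and Lemma~\ref{lem:static}, both $\E\mu_{t-\rho}(\HH_\rho)$ and $\E\mu_t(\HH_\rho)$ are at most $e^{\delta\rho-c_3\rho/4}f(t)$. Recalling that $\Delta\le e^{c_1\rho/10}$, we obtain
\[
\E\mu_t(N_R(W_j))\le Ce^{-c_4\rho_j}f(t),
\]
with $C$ and $c_4$ independent of $r$. For large $r$ the sum over $j$ is at most $f(t)/20$, which finishes this case.

If $\delta t<8C_2r$, then $f(t)\ge\gamma'n$ for the constant $\gamma'=e^{-8C_2r}$. Take a second pair with $R$ large and then $r$ larger. By (G1), (G3), (G4) and \eqref{eq:hub}, the servers that are not good then have at most $\gamma'n/10$ adjacent users.
\end{IEEEproof}

\medskip\noindent{\bf (5) Tokens on good servers lead to absorptions.}
Let $1/(2\delta)\le t\le t_0-1$. Take the pair given by Lemma~\ref{lem:good}, and put $t_1=t-C_4r\ge1$ and $\Delta=\Delta_r$. A \emph{loss} is an absorption, or the deletion of an awake token at time $\zeta$. Let $X$ and $X'$ be the numbers of losses and of spurious moves in $(t_1,t+1]$.

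\begin{lemma}\label{lem:absorb}
There is a constant $p>0$ such that $\E(X+X')$ is at least $p$ times the expected number of tokens on good servers at time $t$.
\end{lemma}
\begin{IEEEproof}
Condition on the history up to $t_1$, which determines the good servers. For each good $v$, fix a shortest directed path $P_v$ from $v$ to a free server at time $t_1$. It has at most $R$ arcs, and it avoids $S_0$ and the $r$-hubs. All its servers but the last have at least $\kappa$ users.

Let $t'\in[t_1,t]$ be the first time before $\zeta$ at which $P_v$ holds a token or is touched by a move. Such a time exists if $v$ holds a token at time $t$. If $t'>t_1$ and the move starts on $P_v$, it is spurious. If it ends at the last server, it is an absorption. In all other cases, at time $t'$ there is an intact final segment $s_0,\dots,s_k$ of $P_v$ with a token on $s_0$ and with $s_k$ free. Let $u_j$ be a user on $s_{j-1}$ who lists $s_j$.

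Mark each request in advance with probability $q$, so that a miss causes a move exactly when it is marked. Each user makes marked requests at rate $1$ and, independently, unmarked ones at rate $(1-q)/q\ge1$. Divide $(t',t'+1]$ into $R$ equal intervals, and consider the following event.
\begin{itemize}
\item Among the at most $(R+1)\Delta$ users adjacent to $P_v$, the only marked requests are one by each $u_j$, in the second half of the $j$th interval, with chosen destination $s_j$.
\item The last $\kappa$ requests at $s_{j-1}$ before this one fall in the same interval, and come from $\kappa$ distinct users other than $u_j$.
\end{itemize}
The first condition has probability bounded below independently of $q$. Given it and the earlier moves, $s_{j-1}$ has between $\kappa+1$ and $\Delta$ users. It receives at least $\kappa$ unmarked requests in the available time with probability bounded below, and the last $\kappa$ have prescribed senders with probability at least $\Delta^{-\kappa}$. So the event has probability at least a constant $p_1>0$, independent of $q$.

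On this event each $u_j$ misses and moves, and a token is absorbed at $s_k$. If $\zeta$ intervenes, an awake token on $P_v$ is deleted instead. Hence a loss or spurious move occurs on $P_v$ with probability at least $p_1$ times the probability that $v$ holds a token at time $t$. Each server lies on at most $\Delta$ of the paths, and a good server holds at most $\Delta$ tokens. Take $p$ to be the smaller value of $p_1/\Delta^2$ for the two pairs.
\end{IEEEproof}

\medskip\noindent{\bf (6) Closing the induction.}
Since $\mu_t\le\kappa n$, the bound $\E\mu_t\le f(t)$ holds for $t\le(\log2)/\delta$. Suppose it holds up to some time $t_*\ge(\log2)/\delta$. Including wake-ups, $\mu_t$ has drift at most $C\mu_t/\omega$. So \eqref{eq:hyp} holds for every $t_0\in[t_*,t_*+\epsilon]$, where $\epsilon\in(0,1]$ does not depend on $t_*$. It suffices to prove $\E\mu_{t_0}\le f(t_0)$ for these $t_0$.

Put $t=t_0-1$. The number of awake tokens rises only through spurious moves and wake-ups, by at most one each. If $\E\mu_t\le f(t)/2$, Lemma~\ref{lem:rare} gives
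\[
\E\mu_{t+1}\le(1/2+Cq+Cn^{-c_2})f(t)\le f(t+1).
\]
Otherwise, by Lemmas~\ref{lem:rare} and~\ref{lem:good}, the expected number of tokens on good servers at time $t$ is at least $f(t)/4$. Between $t_1$ and $t+1$, the number of awake tokens rises by at most $X'-X$ plus the number of wake-ups. We have $\E\mu_{t_1}\le f(t_1)$, so Lemmas~\ref{lem:rare} and~\ref{lem:absorb} give
\[
\E\mu_{t+1}\le\big(e^{\delta C_4r}-p/4+Cq+Cn^{-c_2}\big)f(t).
\]
The constants $p,r,C_4,C$ do not depend on $\delta$ or $q$. For small $\delta$ and $q$ and large $n$, the right side is at most $e^{-\delta}f(t)=f(t+1)$. Thus $\E\mu_t\le f(t)$ for all $t$.

\medskip\noindent{\bf (7) Removing the stopping.}
Let $I_k=(k/\delta,(k+1)/\delta]$. The expected mass deleted during $I_k$ is at most
\[
f(k/\delta)+\int_{I_k}(C_1\omega+n^{-c_2})f(t)\,dt\le2f(k/\delta).
\]
If $\zeta\in I_k$, the deleted mass is at least $\hat f((k+1)/\delta)$. Hence $\PP(\zeta\in I_k)\le0.04\,e^{(1-k)/2}$, and
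\begin{equation}\label{eq:zeta}
\E\big[e^{\delta\zeta/4};\,\zeta<\infty\big]\le\frac{0.04\,e^{3/4}}{1-e^{-1/4}}<\frac12.
\end{equation}

Return to the actual process, and let $F(t)$ be the supremum of $\PP(T>t)$ over initial states. An unsettled state has mass at least $\omega$, so $\PP(T>t,\ \zeta>t)\le f(t)/\omega$. By the strong Markov property at $\zeta$,
\[
\PP(T>t)\le f(t)/\omega+\E[F(t-\zeta);\,\zeta\le t].
\]
Let $M$ be the supremum of $e^{\delta t/4}F(t)$ over a bounded interval starting at $0$. By \eqref{eq:zeta}, $M\le2\kappa n/\omega+M/2$. So $F(t)\le4\kappa\omega^{-1}ne^{-\delta t/4}$, which is the claimed bound after the change of time units.

Before $\zeta$, the expected number of moves is at most $\int_0^\infty Lf(t)\omega^{-1}dt=O(n)$. Restart the analysis at $\zeta$. By \eqref{eq:zeta}, each further restart has conditional probability below $1/2$, so the expected total is $O(n)$. The expected number of misses is $1/q$ times this. \hfill$\blacksquare$

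\subsection{Proof of Theorem~\ref{thm:lower}}
1) Each of the $n/2$ least popular objects has probability $\Theta(1/n)$. So the expected number of objects wanted by exactly one user is $\Omega(n)$, and by the bounded differences inequality there are $\Omega(n)$ of them with high probability. Their users independently make no request up to time $(1-\epsilon)\lambda^{-1}\log n$ with probability $n^{\epsilon-1}$ each. With high probability at least one of them makes none.

2) Fix $c'\in(c^*,c)$. By Hall's theorem, with probability $1-o(1)$ some $X\subseteq S$ contains the lists of more than $\kappa|X|$ of the first $\lfloor c'n\rfloor$ users. Together with $\kappa|X|$ of them, $X$ spans $\sigma\kappa|X|\ge(\kappa+2)|X|$ edges on $(\kappa+1)|X|$ vertices. So $|X|=\Omega(n)$ by (G2). With probability $1-o(1)$, the remaining users put $\Omega(n)$ further lists inside $X$. By (G4), the caches of $X$ can serve at most $\kappa|X|+n^{1-\beta/2}$ users. \hfill$\blacksquare$

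\subsection{Proof of Lemma~\ref{lem:graph}}
\emph{(G1).} Let $e(X)$ count the lists contained in $X$, and let $F=\max_{|X|\ge\gamma n}(e(X)-\kappa|X|)$. Fix $c'\in(c,c^*)$, put $\epsilon=(c'-c)\gamma^\sigma/4$, and add random users up to a total of $\lfloor c'n\rfloor$. With probability $1-o(1)$, at least $3\epsilon n$ new lists fall inside a given maximizing set, while all but $o(n)$ users can still be assigned. Hence $F\le-2\epsilon n$ with probability $1-o(1)$. One list changes $F$ by at most $1$, so bounded differences gives $F\le-\epsilon n$ with probability $1-e^{-\Omega(n)}$.

In any assignment, each server of $B^{j+1}$ has at least $\kappa$ users, and their lists lie in $B^j$. So $\kappa|B^{j+1}|\le e(B^j)\le\kappa|B^j|-\epsilon n$ as long as $|B^j|\ge\gamma n$. Take $R=\lceil\kappa/\epsilon\rceil$.

\emph{(G2).} Any $j$ specified edges are all present with probability at most $(\sigma/n)^j$. Put $M=e^2\sigma(1+c)$, $\eta=C_0/\log(n/z)$ and $j=\lfloor(1+\eta)z\rfloor+1$. Some $z$ vertices span $j$ edges with probability at most
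\[
\Big(\frac{e(1+c)n}{z}\Big)^z\binom{z^2}{j}\Big(\frac\sigma n\Big)^j\le M^z\Big(\frac{e\sigma z}{n}\Big)^{j-z}.
\]
We have $j-z\ge(1+\eta z)/2$, and $e\sigma z/n\le(z/n)^{1/2}$ if $C_0$ is large. The bound is then at most $(Me^{-C_0/4})^z(z/n)^{1/4}$, which sums to $O(n^{-1/4})$.

\emph{(G3).} Fix $A$ and put $\Lambda=|A|\log(en/|A|)$. Let $X_j$ be the set of servers in $N_j(A)$, with $X_{-1}=\emptyset$. Exposing the lists that meet $X_{j-1}$ determines $X_j$, and leaves the other lists independent and uniform in $S\setminus X_{j-1}$. The number of those that meet $X_j$ is binomial with mean at most $2c\sigma|X_j|$ (trivially so if $|X_j|>n/2$). It exceeds $4c\sigma|X_j|+3\Lambda+j$ with probability at most $e^{-3\Lambda-j}$.

There are at most $e^\Lambda$ sets of size $|A|$, and $\Lambda\ge\log n$. So with probability $1-O(1/n)$, for all $A$ and all integers $j\ge0$,
\[
|N_{j+1}(A)|\le(1+4c\sigma^2)|N_j(A)|+\sigma(3\Lambda+j).
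\]
Induction gives (G3) for integer $j$, and squaring $D$ covers real $j\ge1$.

\emph{(G4).} The expected number of clashes is $O(n^{1-\beta})$, so the first claim follows from Markov's inequality. Put $k=\lceil3/\beta\rceil$ and $K=\sigma\binom{2k}{2}$. More than $K$ clashes involve more than $2k$ users. At least $k$ of these have the same object as a lower-numbered one among them.

Thus a ball violating (G4) yields a tree in $G$ with $z=O(Kc_0\log n)$ vertices that either spans two more edges or contains $k$ such repetitions. By Cayley's formula, the expected number of $z$-vertex trees in $G$ is at most $nM^z$, which is at most $n^{5/4}$ if $c_0$ is small. Two more edges cost a factor of at most $(\sigma z^2/n)^2$, and $k$ repetitions cost a factor of at most $(z^2n^{-\beta})^k$. The sum over $z$ is $n^{-\Omega(1)}$. \hfill$\blacksquare$

\end{document}
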